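# Convergence rates without transitivity: the sharp exponent of the front-size criterion for random search

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $m$ independent points from a law $P$ and compare them through a dominance relation. Let $K_m$ be the number of draws that no other draw dominates, and $L_m$ the mass that no draw dominates. Declaring that $L_m<\varepsilon$ whenever $K_m\le M$ is a natural convergence criterion. Its error probability is well understood for Pareto-dominance, but the relations used in multi-modal optimization are not transitive and may have cycles.

We prove three results on this error probability.

- For every measurable relation and every law, it satisfies an explicit, dimension-free exponential bound.
- The exponent is optimal, including its leading constant, when $\varepsilon\to0$, $m\varepsilon>M$ and $(m\varepsilon-M)^2/(m\varepsilon\log(1/\varepsilon))\to\infty$. For fixed $M$, it is asymptotic to $m\varepsilon\log\log(1/\varepsilon)/\log(1/\varepsilon)$.
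- For acyclic relations, transitive or not, and $M\ge1$, the worst case is exactly a binomial tail.

We deduce a stopping criterion for arbitrary relations. We also obtain convergence rates for local dominance when the search space is totally bounded and the objective vector has a bounded density.

## 1 Introduction

In multi-objective optimization (MOO), points are compared by Pareto-dominance, which is a partial order. In multi-modal optimization (MMO) and in its multi-objective version (MOMMO), a point only competes with its neighbours, and transitivity is lost. Allowing ties or tolerances creates cycles as well.

The paper [Source] proves convergence of population-based algorithms in these three settings. Its global convergence rate (its Theorem 6) concerns Pareto-dominance with $D$ objectives. After $m\ge DM$ random draws, the probability that the front has at most $M$ points and leaves a mass at least $\varepsilon$ undominated is bounded there by

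$$2\left(\frac{2em}{DM}\right)^{DM}2^{-m\varepsilon/2}.\tag{1}$$

That paper observes that its argument depends on transitivity. It obtains no rate for the general relations that it calls $\beta$-dominance.

We treat arbitrary relations, for random search in which every draw is remembered. Under Pareto-dominance, our error event is then the one bounded in (1). Section 4 explains why memory is needed in general, and what carries over to algorithms with other operators. Our contributions are as follows.

- For all acyclic relations, we replace (1) by $\Pr(\mathrm{Bin}(m,\varepsilon)\le M)$, which is optimal for $M\ge1$ (Theorem 1).
- We prove a finite-sample exponential bound under no hypothesis other than measurability (Theorem 3).
- We determine the worst-case exponent (Theorem 4). Put $\ell=\log(1/\varepsilon)$. If $\varepsilon\to0$, $m\varepsilon>M$ and $(m\varepsilon-M)^2/(m\varepsilon\ell)\to\infty$, then
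$$-\log\ \sup_{P,\ \succ}\ \Pr(K_m\le M,\ L_m\ge\varepsilon)\ \sim\ \frac{m\varepsilon}{\ell}\log\frac{m\varepsilon}{c}+M\log\frac Mc,\qquad c=\frac{m\varepsilon+\ell M}{1+\ell}.$$
- We derive a stopping criterion, and rates for MMO and MOMMO under a density assumption (Corollaries 5 and 6).

Theorems 3 and 4 are the main results. Section 2 reviews earlier work, Section 3 fixes notation and Section 4 describes the algorithm. Section 5 contains the statements and proofs, and Section 6 concludes.

## 2 State of the art

**Transitive relations.** For a partial order, deleting dominated draws changes neither the front nor the dominated region. The front is thus a stable sample compression. For random search, the bounds of [Campi and Garatti, 2023] therefore already remove the dimension from (1); see also [Paccagnan and Tirlea, 2026] and [Garatti and Campi, 2026].

The strongest result we know is [Calafiore, 2026, Theorem 1]. For "ordered" decision rules, it expresses the worst-case error through uniform order statistics, and obtains the binomial tail for a single level $\varepsilon$. For partial orders, the upper bound (2) below is therefore known.

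These results require that discarded draws have no influence, which fails without transitivity. If $x\succ y\succ z$ but $x\not\succ z$, deleting the dominated draw $y$ from the sample $(x,y)$ changes the status of $z$.

**Missing mass.** For an equivalence relation, $L_m$ is the missing mass and $K_m/m$ is the estimator of [Good, 1953]. Confidence bounds with an additive margin of order $m^{-1/2}$ are given in [McAllester and Schapire, 2000]. Under Poisson sampling, [Ben-Hamou et al., 2017] give an upper margin that depends on the number of observed classes. Deviations from the mean are studied, by thresholding the class masses, in [Khanloo and Haffari, 2015]. All these arguments use the partition into classes.

**General relations.** For the relation "being within distance $r$", [Maurer, 2022] proves $\mathbb E(K_m/m-L_m)^2\le7/m$ by an argument of Chatterjee, and asks whether exponential bounds exist. His distribution-free exponential bounds use other statistics than $K_m$. Second-moment bounds for more general leave-one-out estimators appear in [Chatterjee et al., 2025], [Feldman et al., 2026] and [Yi, 2026].

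A margin of order $m^{-1/2}$ cannot certify a level $\varepsilon\ll m^{-1/2}$, however small the front is, whereas (1) can. Theorem 3 has this ability for every relation. To our knowledge, the exponent in Theorem 4 is new even for equivalence relations.

## 3 Notations

Let $P$ be a probability law on a measurable space $E$, and $\succ$ a relation on $E$. We read $z\succ y$ as "$z$ dominates $y$", and put $N(y)=\{z:z\succ y\}$. For draws $x_1,x_2,\dots$, define

$$U_m=\{y:\ x_i\notin N(y)\text{ for all }i\le m\},\qquad L_m=P(U_m),$$

$$K_m=\#\{i\le m:\ x_j\not\succ x_i\text{ for all }j\le m,\ j\ne i\}.$$

The symbol $\Pr$ refers to the draws and to any auxiliary randomness. The worst-case error is

$$R(m,M,\varepsilon)=\sup\Pr(K_m\le M,\ L_m\ge\varepsilon),$$

where the supremum is over all $E$, $P$ and $\succ$ satisfying hypotheses H0 and H1 below.

Logarithms are natural and $0\log0=0$. For $x\ge0$ and $c>0$, let

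$$h(x,c)=x\log(x/c)-x+c,\qquad\text{so that}\qquad 0\le h(x,c)\le (x-c)^2/c.$$

For $\Delta>0$ and $0\le k<b$, our rate function is

$$J_\Delta(b,k)=\frac{h(b,c)}{\Delta}+h(k,c)=\frac b\Delta\log\frac bc+k\log\frac kc,\qquad c=\frac{b+\Delta k}{1+\Delta}.$$

## 4 Algorithm and hypotheses

We consider random search with an archive. At step $m$, the algorithm:

- draws $x_m$ and stores it in the archive;
- removes from the front the points that $x_m$ dominates;
- adds $x_m$ to the front if no earlier draw dominates it.

The front then has size $K_m$, counted with multiplicity. The conditional probability that the next draw enters it is $L_m$.

**H0:** the draws are independent with law $P$.

**H1:** the set $\{(z,y):z\succ y\}$ is measurable in $E\times E$.

**H2** (acyclicity): there is no cycle $y_1\succ y_2\succ\dots\succ y_n\succ y_1$ with $n\ge1$.

H0 and H1 are always assumed. H2 is assumed only where stated.

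Pareto-dominance satisfies H2. So does *local dominance*, in which $z\succ y$ means that $d(z,y)\le r$ and $f(z)$ strictly Pareto-dominates $f(y)$. For one objective, this is the comparison used to select starting points in [Rinnooy Kan and Timmer, 1987]. H2 fails if ties count as domination. It also fails for dominance up to a tolerance, as in [Laumanns et al., 2002].

For Pareto-dominance and a law with a density, transitivity makes the archive unnecessary. In that case $K_m$ and $L_m$ are almost surely the quantities $|PF_n|$ and $L'_m$ of [Source] for random search.

**Remark (the archive matters without transitivity).** Let $P$ be uniform on $[0,1]$. Let $z\succ y$ when $z>y$, except when $z\ge2/3$ and $y<1/3$. Suppose that only the current front is kept. Once $[2/3,1]$ has been hit, each draw in $[1/3,2/3)$ reduces the front to the largest draw so far, which dominates nothing in $[0,1/3)$. Hence, with probability at least $1/3-o(1)$, a front of size one leaves a mass at least $1/3$ undominated. No analogue of (1) holds for this algorithm.

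**Remark (genetic operators).** Adding further points to the archive, in any way, can only reduce the undominated mass. All our upper bounds on this mass therefore remain valid, provided that $K_m$ is computed from the random draws alone.

This proviso is absent from (1), but the binomial bound needs it. Take Pareto-dominance and draws $(t_i,1-t_i)$, with $t_i$ uniform on $[0,1]$, and let $(\alpha,\beta)$ be the largest gap between consecutive $t_i$. The two points $(\alpha,1)$ and $(1,1-\beta)$ dominate all the draws. They leave undominated the mass $\beta-\alpha$, which is of order $\log(m)/m$.

## 5 Proofs

Section 5.1 treats acyclic relations. Section 5.2, which is independent of it, treats arbitrary relations. Section 5.3 gives the stopping criterion and the convergence rates.

### 5.1 Acyclic relations

Let $\xi_1\le\dots\le\xi_m$ be the order statistics of $m$ independent uniform variables on $[0,1]$, with $\xi_0=0$ and $\xi_{m+1}=1$.

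**Theorem 1 (acyclic case).** *Assume H2. There is a coupling of $(K_m,L_m)$ and $(\xi_1,\dots,\xi_m)$ such that $\xi_{K_m}\le L_m\le\xi_{K_m+1}$ almost surely. Consequently, for integers $0\le M\le m$ and for $0<\varepsilon<1$,*

$$\Pr(K_m\le M,\ L_m\ge\varepsilon)\le\Pr(\mathrm{Bin}(m,\varepsilon)\le M),\tag{2}$$

$$\Pr(K_m\ge M,\ L_m\le\varepsilon)\le\Pr(\mathrm{Bin}(m,\varepsilon)\ge M).$$

*For $M\ge1$, equality in (2) is attained by some $P$ and $\succ$.*

**Proof.** Step 1 is a finite instance of predictable sampling of exchangeable sequences [Kallenberg, 1988], which we prove directly.

*Step 1: the uniform law on $E=\{1,\dots,n\}$.* By H2, we may number the points so that $v\succ v'$ implies $v<v'$. Let $c_v$ be the number of draws equal to $v$. Whether $v\in U_m$ is determined by $c_1,\dots,c_{v-1}$. Since no point dominates itself, $K_m=\sum_{v\in U_m}c_v$.

Write $c_1,\dots,c_n$ successively into a row of $n$ slots. Put $c_v$ in the leftmost vacant slot if $v\in U_m$, and in the rightmost vacant slot otherwise. Call the resulting row $c'$.

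From $c'$ we can recover $c_1,c_2,\dots$ in turn, because the entries already recovered determine the next slot. Thus $c\mapsto c'$ is a bijection of the finite set of count vectors with sum $m$. It only rearranges entries, so it preserves multinomial probabilities. Hence $c'$ has the same law as $c$.

For each $i$, place $c'_i$ independent uniform points in $((i-1)/n,i/n)$. Once sorted, these $m$ points have the law of $\xi$. The elements of $U_m$ occupy the first $nL_m$ slots, so exactly $K_m$ of the points lie in $[0,L_m]$. This is the required coupling.

*Step 2: an arbitrary law.* Draw $z_1,\dots,z_n$ independently from $P$, and let $v$ dominate $v'$ when $z_v\succ z_{v'}$. This relation on $\{1,\dots,n\}$ is acyclic. Conditionally on the $z_v$, apply Step 1 to independent uniform indices $I_1,\dots,I_m$. We obtain a triple $(K^{(n)},L^{(n)},\xi^{(n)})$ that satisfies the two inequalities, with $\xi^{(n)}$ distributed as $\xi$.

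As $n\to\infty$, the indices are distinct with probability tending to one. Given distinct indices, $(z_{I_1},\dots,z_{I_m})$ is a sample from $P$, and its front has size $K^{(n)}$. The other $n-m$ points are independent of this sample. By Chebyshev's inequality, the difference between $L^{(n)}$ and the mass that the sample leaves undominated tends to zero in probability.

Thus $(K^{(n)},L^{(n)})$ converges in law to $(K_m,L_m)$. The triples lie in a compact space, in which the two inequalities define a closed set. Any subsequential limit of their laws is the required coupling.

*Step 3: consequences.* Under the coupling, the event in (2) implies $\xi_{M+1}\ge\varepsilon$, and the other event implies $\xi_M\le\varepsilon$. These have the stated binomial probabilities.

For equality, take $P$ uniform on $[0,1]$, and let $z\succ y$ when $z<y$ and $y>\varepsilon$. Then $L_m\ge\varepsilon$ always. Almost surely $K_m=\max(1,B)$, where $B$ is the number of draws in $[0,\varepsilon]$. ∎

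**Interpretation.** Losing transitivity costs nothing as long as no cycle appears. Markov's inequality applied to $2^{-\mathrm{Bin}(m,\varepsilon)}$ gives

$$\Pr(\mathrm{Bin}(m,\varepsilon)\le M)\le2^Me^{-m\varepsilon/2},\tag{3}$$

which is smaller than (1) whenever $M\ge1$ and $m\ge DM$.

### 5.2 Arbitrary relations

We first collect the properties of the rate function.

**Lemma 2.** *Write $u=b-k$, $w=1+\Delta$ and $J=J_\Delta(b,k)$.*

*(a) We have*
$$J=\int_0^{u/w}\log\frac{b-\Delta x}{k+x}\,dx=\frac uw\int_0^1\log\Big(1+\frac{1-r}{k/u+r/w}\Big)\,dr.$$

*(b) We have $u^2/(2wb)\le J\le u\log(w)/\Delta$.*

*(c) If $k$ is unchanged, and $u$ and $w$ are each multiplied by a factor in $[1/\theta,\theta]$, then $J$ is multiplied by a factor in $[\theta^{-3},\theta^3]$.*

*(d) If $u>1$, then $0\le J-J_\Delta(b,k+1)\le3\sqrt J$.*

**Proof.** (a) At $x=u/w$, both $b-\Delta x$ and $k+x$ equal $c$. The integrals of $\log((b-\Delta x)/c)$ and of $\log(c/(k+x))$ are $h(b,c)/\Delta$ and $h(k,c)$. The second formula follows by putting $x=ru/w$.

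(b) The first integrand is at least $(u-wx)/(b-\Delta x)\ge(u-wx)/b$, which gives the lower bound. At fixed $u$, the second formula decreases with $k$. Hence $J\le J_\Delta(u,0)=u\log(w)/\Delta$.

(c) Use the second formula and the inequality $\log(1+\theta z)\le\theta\log(1+z)$, valid for $\theta\ge1$ and $z\ge0$.

(d) By (a), the derivative of $\kappa\mapsto J_\Delta(b,\kappa)$ is $-\log(1+(b-\kappa)/(w\kappa))$. Since $\log(1+z)\le\sqrt z$, the difference lies between $0$ and
$$\sqrt{u/w}\int_k^{k+1}\kappa^{-1/2}d\kappa\le2\sqrt{\frac{u}{w(k+1)}}.$$
Finally $b\le(k+1)u$, so (b) gives $u/(w(k+1))\le2J$. ∎

**Theorem 3 (global convergence rate for an arbitrary relation).** *Let $M\ge0$ be an integer. Let $M+1<b\le m$ and $s>0$, and put $\Delta=\log(2em/b)$. Then*

$$\Pr(K_m\le M,\ mL_m\ge b+s)\le e^{-s}+\exp\big(-J_\Delta(b,M+1)\big).$$

The idea is to pick points of $U_m$ one after another, so that no point dominates an earlier one. If this can go on for long, the reversed sequence is a long run of successive entries into a small front, which is unlikely. Otherwise, a few picked points identify a large set that contains no draw, which is unlikely too.

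The first estimate is a backwards analysis, in the tradition of [Efron, 1965] and [Seidel, 1993]. The second is in the spirit of sample compression [Floyd and Warmuth, 1995].

**Proof.** Let $F$ be the event to be bounded. Put
$$k=M+1,\qquad x^*=\frac{b-k}{1+\Delta},\qquad p=\lceil x^*\rceil.$$
For integers $0\le i<p$ we have $i<x^*$, and hence $b-i\Delta>k+i>0$.

For points $y_1,y_2,\dots$, write $V_0=\emptyset$ and $V_i=N(y_1)\cup\dots\cup N(y_i)$. Call $(y_1,\dots,y_j)$ *free* if $y_i\in U_m\setminus V_{i-1}$ for all $i\le j$.

*Step 1: long free sequences are rare.* We claim that

$$\int\Pr\big(K_m\le M,\ (y_1,\dots,y_p)\text{ is free}\big)\,dP^{\otimes p}(y)\le\prod_{i=1}^p\frac{M+i}{m+i}.\tag{4}$$

Realize the integral by taking $y_i=x_{m+p+1-i}$. Freeness then says that, for each $m<n\le m+p$, none of $x_1,\dots,x_{n-1}$ dominates $x_n$. Also $K_n\le K_{n-1}+1$ always. The event in (4) is therefore contained in $A_{m+1}\cap\dots\cap A_{m+p}$, where
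$$A_n=\{x_n\in U_{n-1},\ K_n\le M+n-m\}.$$

Let $\mathcal G_n$ be the $\sigma$-field of events invariant under permutations of $x_1,\dots,x_n$. The variable $K_n$ is $\mathcal G_n$-measurable, and exchangeability gives
$$\Pr(A_n\mid\mathcal G_n)=\frac{K_n}{n}\,\mathbf 1\{K_n\le M+n-m\}\le\frac{M+n-m}{n}.$$
Moreover $A_{n'}\in\mathcal G_n$ for $n'>n$. Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_{m+p}$ proves (4).

*Step 2: an auxiliary experiment.* On the event $F$, start with $i=0$. As long as
$$i<p\qquad\text{and}\qquad mP(V_i)\le s+i\Delta,$$
draw $y_{i+1}$ from $P$ conditioned on $U_m\setminus V_i$, and increase $i$ by one. This is well defined, because at such a stage
$$P(U_m\setminus V_i)\ge\frac{b-i\Delta}{m}>0.$$
Let $\tau\in\{1,\dots,p\}$ be the number of points obtained.

Condition on $x_1,\dots,x_m$. The law of $(y_1,\dots,y_j)$ restricted to $\{\tau\ge j\}$ is carried by free sequences. Its density with respect to $P^{\otimes j}$ is at most
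$$C_j=\prod_{i=0}^{j-1}\frac{m}{b-i\Delta}.$$

*Step 3: the experiment rarely stops early.* Let $1\le j<p$. On $\{\tau=j\}$ we have $mP(V_j)>s+j\Delta$. For fixed $y_1,\dots,y_j$, all these points belong to $U_m$ exactly when no draw falls in $V_j$. By Fubini's theorem,
$$\Pr(F,\ \tau=j)\le C_j\int\mathbf 1\{mP(V_j)>s+j\Delta\}\,(1-P(V_j))^m\,dP^{\otimes j}\le C_je^{-s-j\Delta}.$$

Since $j\Delta\le b$, we have $b-i\Delta\ge b(1-i/j)$. Hence
$$C_j\le\Big(\frac mb\Big)^j\frac{j^j}{j!}\le\Big(\frac{em}b\Big)^j=2^{-j}e^{j\Delta}.$$
Summing over $j$ gives $\Pr(F,\ \tau<p)\le e^{-s}$.

*Step 4: the experiment rarely runs to the end.* By Step 2 and (4),
$$\Pr(F,\ \tau=p)\le C_p\prod_{i=1}^p\frac{M+i}{m+i}\le\prod_{i=0}^{p-1}\frac{k+i}{b-i\Delta}.$$
The function $g(x)=\log\frac{b-\Delta x}{k+x}$ is nonnegative and decreasing on $[0,x^*]$. By Lemma 2(a),
$$\sum_{i=0}^{p-1}g(i)\ge\int_0^{x^*}g(x)\,dx=J_\Delta(b,k).$$
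Adding the bounds of Steps 3 and 4 proves the theorem. ∎

The next theorem shows that this argument loses nothing to first order.

**Theorem 4 (sharp exponent).** *Write $\ell=\log(1/\varepsilon)$. Consider any sequence of parameters $(m,M,\varepsilon)$, with $M\ge0$ an integer, such that*
$$\varepsilon\to0,\qquad m\varepsilon>M,\qquad\frac{(m\varepsilon-M)^2}{m\varepsilon\,\ell}\to\infty.$$
*Then*
$$-\log R(m,M,\varepsilon)\sim J_\ell(m\varepsilon,M).$$
*The same holds if the supremum defining $R$ is restricted to equivalence relations on finite sets.*

We use the following consequence of the binomial inequalities of [Zubkov and Serov, 2013]. Let $Z\sim\mathrm{Bin}(n,q)$ with $0<q<1$. For an integer $0\le i\le n$, put $H=h(i,nq)+h(n-i,n-nq)$. Then $\Pr(Z\le i)$, if $i\le nq$, and $\Pr(Z\ge i)$, if $i\ge nq$, are at least

$$\Phi(-\sqrt{2H})\ge\exp\big(-H-O(\log(2+H))\big).\tag{5}$$

Here $\Phi$ is the standard normal distribution function, and the implied constant is absolute.

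**Proof.** Put $a=m\varepsilon$, $u=a-M$ and $J=J_\ell(a,M)$. Since $u\le a$, the hypotheses and Lemma 2(b) give
$$u/\ell\to\infty,\qquad J\to\infty,\qquad J=o(u).$$
All inequalities below are meant far enough along the sequence.

*Step 1: the upper bound.* Apply Theorem 3 with $s=J$ and $b=a-J$. Then $b\sim a$, $b-M\sim u$ and $\Delta\sim\ell$. Lemma 2(c) gives $J_\Delta(b,M)\sim J$, and Lemma 2(d) gives $J_\Delta(b,M+1)\sim J$. Hence $R\le e^{-(1-o(1))J}$.

*Step 2: construction for the lower bound.* We now set
$$\Delta=\ell-\log\ell,\qquad j=\lceil a/\Delta\rceil,\qquad b=j\Delta,\qquad c=\frac{b+\Delta M}{1+\Delta},\qquad n=\Big\lceil\frac{ce^\Delta}{\Delta}\Big\rceil.$$
Since $0\le b-a<\Delta=o(u)$, we have $b\sim a$ and $b-M\sim u$. Lemma 2(c) gives $J_\Delta(b,M)\sim J$.

Take an equivalence relation with $n$ small classes, each of mass $\Delta/m$, and one large class that carries the remaining mass. This is possible because $ae^\Delta=m/\ell$, so the total mass $\gamma$ of the small classes satisfies
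$$\gamma=\frac{n\Delta}m\le\frac{b}{a\ell}+\frac\Delta m\to0.$$

Let $T$ be the number of draws in small classes. Let $Z_0$ and $Z_1$ count the small classes with no draw and with exactly one draw. Define
$$A=\{Z_0\ge j,\ Z_1\le M\}.$$
On $A\cap\{T\le m-2\}$, we have $K_m=Z_1\le M$ and $mL_m\ge j\Delta\ge a$. It remains to bound the probability of this event from below.

*Step 3: the Poisson model.* Let $Q$ be the law under which the counts of the small classes are independent Poisson variables of mean $\Delta$. Put $c'=n\Delta e^{-\Delta}$. Under $Q$,
$$Z_0\sim\mathrm{Bin}(n,e^{-\Delta}),\qquad Z_1\sim\mathrm{Bin}(n,\Delta e^{-\Delta}),$$
with means $c'/\Delta$ and $c'$. We have
$$M<c\le c'\le c+1\le b,\qquad n\ge\frac{be^\Delta}{\Delta(1+\Delta)}>j.$$

Given $Z_0=i$, the variable $Z_1$ is binomial with $n-i$ trials and a success probability that does not depend on $i$. So $Q(Z_1\le M\mid Z_0=i)$ is nondecreasing in $i$, and
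$$Q(A)\ge Q(Z_0\ge j)\,Q(Z_1\le M).$$

Apply (5) to both factors. The first terms of the two exponents $H$ add up to
$$\frac{h(b,c')}\Delta+h(M,c')\le\frac{h(b,c)}\Delta+h(M,c)+1=(1+o(1))J.$$
Here we used that $h(b,\cdot)$ decreases on $(0,b]$ and that $h(M,\cdot)$ has derivative at most $1$.

Both deviations $j-c'/\Delta$ and $c'-M$ are $O(u/\Delta)$. Since $h(x,y)\le(x-y)^2/y$, the second terms of the exponents are
$$O\Big(\frac{u^2}{\Delta^2n}\Big)=O\Big(\frac{u^2e^{-\Delta}}{b}\Big)=O(\ell e^{-\Delta}J)=o(J),$$
where we used Lemma 2(b). Therefore $Q(A)\ge e^{-(1+o(1))J}$.

*Step 4: return to a sample of size $m$.* Under $Q$, the variable $T$ is Poisson with mean $\gamma m\ge b$, and $J=o(b)$. Put $d=\sqrt{8\gamma mJ}$, so that $d\le\gamma m$, and let $G=\{|T-\gamma m|\le d\}$. Bernstein's inequality gives
$$Q(G^c)\le2e^{-d^2/(4\gamma m)}=2e^{-2J}.$$
On $G$, we have $T\le2\gamma m\le m-2$.

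The true law of the counts is $Q$ conditioned on $T+T'=m$, where $T'$ is an independent Poisson variable of mean $(1-\gamma)m$. A Poisson variable of mean $\mu$ equals $i$ with probability $\pi_ie^{-h(i,\mu)}$, where $\pi_i=i^ie^{-i}/i!$ decreases with $i$. On $G$, the density of the true law with respect to $Q$ is therefore
$$\frac{\pi_{m-T}}{\pi_m}\,e^{-h(m-T,\,(1-\gamma)m)}\ge\exp\Big(-\frac{d^2}{(1-\gamma)m}\Big)=\exp\Big(-\frac{8\gamma J}{1-\gamma}\Big)=e^{-o(J)}.$$
It follows that
$$R\ge\Pr(A\cap G)\ge e^{-o(J)}\big(Q(A)-2e^{-2J}\big)\ge e^{-(1+o(1))J}.\qquad∎$$

**Interpretation.** Under the hypotheses of Theorem 4, the definition of $J$ and Lemma 2(a) give the following equivalents.

| Regime | Equivalent of $-\log R(m,M,\varepsilon)$ |
|---|---|
| $m\varepsilon/M\to1$ | $(m\varepsilon-M)^2/(2M\ell)$ |
| $m\varepsilon/M\to\lambda\in(1,\infty)$ | $M(\lambda\log\lambda-\lambda+1)/\ell$ |
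| $M=O(m\varepsilon/\ell)$ | $m\varepsilon\log(\ell)/\ell$ |

In the first regime, cycles divide the binomial exponent of (2) by $\ell$. In the last, they divide it by $\ell/\log\ell$. Taking $M$ fixed and $\varepsilon=m^{-1/2}$ shows that no bound of the form $m^{O(1)}e^{-\Omega(m\varepsilon)}$, such as (1), holds for all relations.

**Second interpretation.** To first order in the exponent, no relation is worse than an equivalence relation. This worst case occurs in MMO when ties count as domination. It suffices that $P$ be carried by plateaus of diameter at most $r$, at mutual distances greater than $r$.

### 5.3 Stopping criterion and convergence rates

For $0\le M\le m$ and $t>0$, define
$$B(m,M,t)=M+1+\sqrt{2(M+1)wt}+(2w+1)t,\qquad w=\log\frac{2e^2m}{M+1}.$$

**Corollary 5 (stopping criterion for an arbitrary relation).** *We have*
$$\Pr\big(K_m\le M,\ mL_m\ge B(m,M,t)\big)\le2e^{-t}.$$
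*Moreover, for $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all $m\ge1$,*
$$L_m<\frac1m\,B\Big(m,\ K_m,\ \log\frac{2m(m+1)(K_m+1)(K_m+2)}{\delta}\Big).$$

**Proof.** Put $k=M+1$, $u=\sqrt{2kwt}+2wt$, $b=k+u$ and $s=t$. If $b>m$, the event is empty. Otherwise Theorem 3 applies, and $1+\Delta\le w$.

We have $u^2-2wtu=u\sqrt{2kwt}\ge2kwt$, so $u^2\ge2wtb$. Lemma 2(b) then gives $J_\Delta(b,k)\ge t$, which proves the first claim. The second follows by summing $\delta/(m(m+1)(M+1)(M+2))$ over $m$ and $M$. ∎

**Interpretation.** The search can be stopped as soon as this observable bound falls below the target level. For fixed $\delta$, the bound reads
$$mL_m\le K_m+O\big(\sqrt{K_m}\log m+\log^2m\big),$$
with constants that do not depend on the relation, the law or the dimension.

**Corollary 6 (rates for MMO and MOMMO).** *Let $\succ$ be local dominance with radius $r$, for a measurable $f:E\to[0,1]^D$. Assume that $E$ has a partition into $C$ measurable cells of diameter at most $r$, and that $f(x_1)$ has a density bounded by $\rho$. Then, for $t>0$, with probability at least $1-e^{-t}$,*
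$$L_m\le\frac{3CD\lceil(\rho m)^{1/D}\rceil^{D-1}+2t}{m}.$$

**Proof.** *Step 1: a coarser relation.* Put $g=\lceil(\rho m)^{1/D}\rceil$, and partition $[0,1]^D$ into a grid of $g^D$ boxes of side $1/g$. Each box has probability at most $1/m$ under the law of $f(x_1)$.

We use the classical decomposition of the grid into chains parallel to $(1,\dots,1)$. There are $g^D-(g-1)^D\le Dg^{D-1}$ of them. Classify each point $y$ by its cell and by the chain containing $f(y)$. This gives at most $S=CDg^{D-1}$ classes.

Write $z\succ'y$ if $z$ and $y$ are in the same class and $\sum_if_i(z)>\sum_if_i(y)$. This relation is acyclic. Ties have probability zero, so its front almost surely has at most $S$ points. By (2) and (3), the mass that it leaves undominated is at most $(2S+2t)/m$ with probability at least $1-e^{-t}$. This is trivial if $2S+2t\ge m$.

*Step 2: comparison.* Suppose that $y\in U_m$ is dominated by some draw for $\succ'$. Let $x$ be the draw with the largest coordinate sum of $f$ in the class of $y$. The box of $f(y)$ cannot be higher in the chain than that of $f(x)$, since $x\succ'y$. It cannot be lower either, since then $x\succ y$.

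So $f(y)$ lies in one of at most $S$ boxes, one for each class. These boxes have total probability at most $S/m$. Adding this to the bound of Step 1 concludes the proof. ∎

**Interpretation.** Under these assumptions, $L_m$ is $O(1/m)$ in probability for MMO and $O(m^{-1/D})$ for MOMMO. The rate $m^{-1/D}$ was obtained in [Source] for MOO only, up to logarithmic factors and under smoothness assumptions near the Pareto front.

## 6 Conclusion

For random search with an archive, we have shown that:

- a small front certifies a small undominated mass, with an exponential bound on the error, for every measurable relation;
- the exponent of this bound is optimal in the regime of Theorem 4;
- for acyclic relations the binomial bound holds, so the logarithmic loss is caused by cycles and not by the lack of transitivity.

The results have three limits. They count the front of the random draws, so they do not measure any gain brought by genetic operators. For non-transitive relations, they require the dominated draws to be stored. Finally, our worst case uses points that dominate each other. We do not know whether the logarithmic loss persists for relations whose cycles all have length at least three.
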